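# A Short Proof of the Guarantees for Problem-Driven Scenario Reduction and Scenario Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust optimization problem with many scenarios can be simplified by replacing its uncertainty set with a smaller one. Fairbrother, Goerigk and Khosravi gave four criteria under which this loses at most a factor $\beta$, and four companion criteria under which nothing is lost. Their proof distinguishes between the criteria and relies on an earlier approximation theorem and on von Neumann's minimax theorem. We derive all eight guarantees from a single estimate, which we apply twice. The proof is self-contained, uses no duality, and does not select any worst-case scenario. It also corrects an inequality in the original argument. As a complement, we show that each approximation criterion is equivalent to the same inequality between worst-case costs, required on a set of directions that depends on the criterion.

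**Keywords:** Robust optimization; scenario reduction; approximation algorithms; support functions

## 1. Introduction

Decisions often have to be made before their costs are known. In robust optimization, the possible cost vectors are collected in an uncertainty set, and each solution is judged by its worst case (see, e.g., [BTEGN09]). If this set is a list of observations, the model is easy to set up, but a longer list typically makes it harder to solve [KZ16]. One would therefore like to work with fewer scenarios and still control the quality of the resulting solution.

The classic result of this kind is that optimizing for the average of $N$ scenarios gives an $N$-approximation, see [ABV09]. Guarantees for other representative scenarios were derived in [GH19], and were extended to sets of representatives in [GK23]. Both papers require each original scenario to be dominated componentwise after scaling. Domination has also been used for adjustable problems [BTEHG20], for distributionally robust problems [ADL+25], and for constructing budgeted uncertainty sets [FGZ26].

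Our starting point is the work of Fairbrother, Goerigk and Khosravi [FGK24], in which domination may depend on the feasible solutions. Its main guarantee (Theorem 3.1.5 there) says that each of four criteria leads to a $\beta$-approximation. The exact counterpart (Theorem 2.3.2 there) says that four related criteria preserve the worst-case cost of every solution. The first approximation criterion is handled by citing [GK23], and the second is reduced to the first by the minimax theorem. The remaining two are treated directly, and the exact counterpart has a separate proof with four cases.

In this paper, we prove both theorems with one short argument. The key point is that the hypothesis placing the new scenarios in the convex hull of the old ones is itself one of the criteria, with the two sets exchanged. Hence one estimate bounds the worst-case cost from both sides, and an optimal solution is only needed in the last line. The ingredients are standard, and that last line is the comparison already used in [GH19, GK23]. Our contribution is to show that nothing more is required.

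Section 2 contains the definitions, the complete proof, and a comparison with earlier proofs. In Section 3, we determine exactly what each criterion expresses. Section 4 concludes, and Appendix A treats non-linear objectives. The main proof does not depend on Section 3 or on the appendix. Results from [FGK24] and [GK23] are numbered as in their arXiv versions.

## 2. Scenario Reduction and Approximation

### 2.1. Setting

Let $\mathcal X\subseteq\mathbb R^n_+$ be a nonempty set of feasible solutions. For a nonempty uncertainty set $\mathcal U\subseteq\mathbb R^n_+$, we denote the worst-case cost of $\boldsymbol x$ by

$$F_{\mathcal U}(\boldsymbol x)=\sup_{\boldsymbol c\in\mathcal U}\boldsymbol x^\top\boldsymbol c .$$

This is the support function of $\mathcal U$. The robust problem over a subset $X\subseteq\mathcal X$ is to minimize $F_{\mathcal U}$ over $X$. We wish to replace $\mathcal U$ by another nonempty set $\mathcal U'\subseteq\mathbb R^n_+$.

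We assume that both worst-case costs are finite on $\mathcal X$. The suprema need not be attained, and neither uncertainty set needs to be discrete.

### 2.2. Problem Definitions and Criteria

We first specify what the replacement should achieve.

**Definition 2.2.1.** The set $\mathcal U'$ is called

- *sufficient*, if $F_{\mathcal U'}(\boldsymbol x)=F_{\mathcal U}(\boldsymbol x)$ for all $\boldsymbol x\in\mathcal X$;
- *$\beta$-approximate*, if for every $X\subseteq\mathcal X$ and every minimizer $\boldsymbol x'$ of $F_{\mathcal U'}$ over $X$, we have $F_{\mathcal U}(\boldsymbol x')\le\beta F_{\mathcal U}(\boldsymbol x)$ for all $\boldsymbol x\in X$.

The inequality displayed in [FGK24, Definition 3.1.1] reads $\min_{\boldsymbol x\in\mathcal X}F_{\mathcal U}(\boldsymbol x)\le\beta F_{\mathcal U}(\boldsymbol x')$, which every feasible $\boldsymbol x'$ satisfies when $\beta\ge1$. The accompanying text makes clear that an approximation guarantee in the usual sense is meant. We prove this stronger statement, for all subsets $X$ at once.

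The following criteria are those of [FGK24, Definition 3.1.2]. We state them for arbitrary pairs of sets, so that the two sets can be exchanged.

**Definition 2.2.2.** Let $\beta\ge0$. The pair $(\mathcal U,\mathcal U')$ is of the following type *with factor $\beta$* if the corresponding condition holds.

- Type (i'): $\quad\forall\boldsymbol c\in\mathcal U\ \ \exists\boldsymbol c'\in\operatorname{conv}(\mathcal U'):\ \boldsymbol c\le\beta\boldsymbol c'$
- Type (ii'): $\quad\forall\boldsymbol c\in\mathcal U,\ \boldsymbol\alpha\in\mathbb R^n_+\ \ \exists\boldsymbol c'\in\operatorname{conv}(\mathcal U'):\ \boldsymbol\alpha^\top\boldsymbol c\le\beta\boldsymbol\alpha^\top\boldsymbol c'$
- Type (iii'): $\quad\forall\boldsymbol c\in\mathcal U\ \ \exists\boldsymbol c'\in\operatorname{conv}(\mathcal U')\ \ \forall\boldsymbol x\in\mathcal X:\ \boldsymbol x^\top\boldsymbol c\le\beta\boldsymbol x^\top\boldsymbol c'$
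- Type (iv'): $\quad\forall\boldsymbol c\in\mathcal U,\ \boldsymbol x\in\mathcal X\ \ \exists\boldsymbol c'\in\operatorname{conv}(\mathcal U'):\ \boldsymbol x^\top\boldsymbol c\le\beta\boldsymbol x^\top\boldsymbol c'$

The reduction types (i)–(iv) of [FGK24, Definition 2.3.1] are the special cases in which $\mathcal U'\subseteq\mathcal U$, $\beta=1$, and $\boldsymbol c'$ is chosen from $\mathcal U'$ itself.

### 2.3. The Guarantee

The next result contains Theorems 2.3.2 and 3.1.5 of [FGK24].

**Theorem 2.3.1.** *Let $\mathcal U'\subseteq\operatorname{conv}(\mathcal U)$, and let $(\mathcal U,\mathcal U')$ be of one of the types (i')–(iv') with factor $\beta\ge1$. Then*

$$F_{\mathcal U'}(\boldsymbol x)\le F_{\mathcal U}(\boldsymbol x)\le\beta F_{\mathcal U'}(\boldsymbol x)\qquad\text{for all }\boldsymbol x\in\mathcal X.\tag{1}$$

*Moreover, $\mathcal U'$ is $\beta$-approximate, and it is sufficient if $\beta=1$.*

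*Proof.* Let $\boldsymbol x\in\mathcal X$ and $\boldsymbol c\in\mathcal U$. Every type provides some $\boldsymbol c'\in\operatorname{conv}(\mathcal U')$ with $\boldsymbol x^\top\boldsymbol c\le\beta\boldsymbol x^\top\boldsymbol c'$: multiply by $\boldsymbol x\ge\boldsymbol 0$ in (i'), set $\boldsymbol\alpha=\boldsymbol x$ in (ii'), and read it off in (iii') and (iv'). Write $\boldsymbol c'$ as a convex combination $\sum_k\lambda_k\hat{\boldsymbol c}^k$ of points of $\mathcal U'$. Then

$$\boldsymbol x^\top\boldsymbol c\le\beta\sum_k\lambda_k\,\boldsymbol x^\top\hat{\boldsymbol c}^k\le\beta F_{\mathcal U'}(\boldsymbol x).\tag{2}$$

As $\boldsymbol c$ was arbitrary, this is the right inequality of (1). So far we have only used the type of the pair.

Since $\mathcal U'\subseteq\operatorname{conv}(\mathcal U)$ and every point dominates itself, the exchanged pair $(\mathcal U',\mathcal U)$ is of type (i') with factor $1$. Applying (2) to this pair gives the left inequality of (1).

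For $\beta=1$, (1) says that $\mathcal U'$ is sufficient. Finally, if $\boldsymbol x'$ minimizes $F_{\mathcal U'}$ over $X$ and $\boldsymbol x\in X$, then

$$F_{\mathcal U}(\boldsymbol x')\le\beta F_{\mathcal U'}(\boldsymbol x')\le\beta F_{\mathcal U'}(\boldsymbol x)\le\beta F_{\mathcal U}(\boldsymbol x).\qquad\square$$

The same argument gives a two-sided version. Drop the inclusion, and suppose that $(\mathcal U,\mathcal U')$ and $(\mathcal U',\mathcal U)$ are each of one of the four types, with factors $\beta$ and $\gamma$. If $\boldsymbol x'\in X$ is a $\rho$-approximate solution for $\mathcal U'$, then (2) yields

$$F_{\mathcal U}(\boldsymbol x')\le\beta F_{\mathcal U'}(\boldsymbol x')\le\beta\rho F_{\mathcal U'}(\boldsymbol x)\le\beta\rho\gamma F_{\mathcal U}(\boldsymbol x)\qquad\text{for all }\boldsymbol x\in X.$$

With $\rho=1$ and type (i') in both directions, this recovers [GK23, Theorem 2] and [FGZ26, Theorem 1.1].

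The factor in Theorem 2.3.1 cannot be improved. Let $\mathcal X=\{\boldsymbol e_1,\boldsymbol e_2\}$ consist of the two unit vectors, and take $\mathcal U=\{(\beta,1),(0,1)\}$ and $\mathcal U'=\{(1,1)\}$. Then $\mathcal U'\subseteq\operatorname{conv}(\mathcal U)$, and type (i') holds with factor $\beta$. The solution $\boldsymbol e_1$ is optimal for $\mathcal U'$, while $F_{\mathcal U}(\boldsymbol e_1)=\beta$ and $F_{\mathcal U}(\boldsymbol e_2)=1$.

### 2.4. Comparison with Earlier Proofs

The closest earlier argument is the proof of [GK23, Theorem 2], which is stated for type (i') only. It fixes optimal solutions of both problems, a worst-case scenario for each solution, and a dominating scenario for each of these. It then links them by seven relations. In the proof above, the two halves of that chain become two uses of (2), and one estimate serves all four types.

The proof in [FGK24] invokes this theorem for type (i'). For type (ii'), it first shows that (ii') implies (i'), which is where the minimax theorem enters. This implication is not needed, because type (i') is only ever used to produce the scalar inequality that type (ii') supplies directly. The substitution $\boldsymbol\alpha=\boldsymbol x$ already appears in the separate proof for scenario reduction in [FGK24]. That separate proof becomes unnecessary as well, since its conclusion is (1) with $\beta=1$.

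For types (iii') and (iv'), the argument in [FGK24] takes optimal solutions $\boldsymbol x^*$ for $\mathcal U$ and $\hat{\boldsymbol x}$ for $\mathcal U'$, and a worst-case scenario $\boldsymbol c^*$ of $\boldsymbol x^*$. It then uses $(\boldsymbol c^*)^\top\boldsymbol x^*\le(\boldsymbol c^*)^\top\hat{\boldsymbol x}$. This inequality can fail. Consider

$$\mathcal X=\{\boldsymbol e_1,\boldsymbol e_2\},\qquad\mathcal U=\{(6,0),(0,9)\},\qquad\mathcal U'=\{(4,3)\}.$$

Here $\mathcal U'\subseteq\operatorname{conv}(\mathcal U)$, and all four types hold with factor $3$. The only possible choices are $\boldsymbol x^*=\boldsymbol e_1$, $\boldsymbol c^*=(6,0)$ and $\hat{\boldsymbol x}=\boldsymbol e_2$, for which the inequality reads $6\le0$.

The argument can be repaired by following [GK23] and using a worst-case scenario of $\hat{\boldsymbol x}$. Our proof avoids the choice altogether. The bound $\min_{\mathcal X}F_{\mathcal U}\le\beta\min_{\mathcal X}F_{\mathcal U'}$, with which the original argument ends, is immediate from (1).

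## 3. Characterization of the Criteria

### 3.1. Criteria as Sets of Directions

We now show that passing from a criterion to an inequality between worst-case costs loses no information, provided that the inequality is required on the right set.

We use the separation theorem in the following form [Roc70, Theorem 11.3]. If $P,Q\subseteq\mathbb R^K$ are nonempty, convex and disjoint, then some $\boldsymbol\mu\ne\boldsymbol 0$ satisfies $\boldsymbol\mu^\top\boldsymbol p\ge\boldsymbol\mu^\top\boldsymbol q$ for all $\boldsymbol p\in P$ and $\boldsymbol q\in Q$. We apply it as in the classical theorem of the alternative of [FGH57].

**Theorem 3.1.1.** *Let $\mathcal U'=\{\hat{\boldsymbol c}^1,\dots,\hat{\boldsymbol c}^K\}$. The pair $(\mathcal U,\mathcal U')$ is of a given type with factor $\beta$ if and only if $F_{\mathcal U}\le\beta F_{\mathcal U'}$ holds on*

- *$\mathcal X$, for type (iv');*
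- *$\operatorname{conv}(\mathcal X)$, for type (iii');*
- *$\mathbb R^n_+$, for each of the types (i') and (ii').*

*Proof.* Type (iv') implies the inequality on $\mathcal X$ by (2). Conversely, for a given $\boldsymbol x\in\mathcal X$, any $\boldsymbol c'\in\mathcal U'$ that attains $F_{\mathcal U'}(\boldsymbol x)$ is suitable.

Type (iii') extends from $\mathcal X$ to $\operatorname{conv}(\mathcal X)$ by linearity, so (2) gives the inequality on $\operatorname{conv}(\mathcal X)$. For the converse, fix $\boldsymbol c\in\mathcal U$ and consider the convex set

$$P=\Big\{\big(\boldsymbol x^\top(\beta\hat{\boldsymbol c}^k-\boldsymbol c)\big)_{k=1}^K:\ \boldsymbol x\in\operatorname{conv}(\mathcal X)\Big\}.$$

By assumption, each point of $P$ has a nonnegative coordinate. Hence $P$ is disjoint from the open negative orthant $Q$, and there is a separating vector $\boldsymbol\mu$. As $\boldsymbol\mu^\top\boldsymbol q$ is bounded above on $Q$, we have $\boldsymbol\mu\ge\boldsymbol 0$, and we may scale so that $\sum_k\mu_k=1$. Letting $\boldsymbol q\to\boldsymbol 0$ shows that $\boldsymbol\mu^\top\boldsymbol p\ge0$ on $P$. Thus $\boldsymbol c'=\sum_k\mu_k\hat{\boldsymbol c}^k$ satisfies $\boldsymbol x^\top(\beta\boldsymbol c'-\boldsymbol c)\ge0$ for all $\boldsymbol x\in\mathcal X$.

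Finally, types (i') and (ii') are types (iii') and (iv') for the convex set $\mathcal X=\mathbb R^n_+$. $\square$

The last case recovers the equivalence of (i') and (ii') from [FGK24, Theorem 3.1.3]. The hierarchy of the types reflects the inclusions $\mathcal X\subseteq\operatorname{conv}(\mathcal X)\subseteq\mathbb R^n_+$. In particular, types (iii') and (iv') agree if $\mathcal X$ is convex. The first paragraph of the proof, together with Theorem 2.3.1, also shows that a finite set $\mathcal U'\subseteq\mathcal U$ is sufficient if and only if it is of type (iv).

### 3.2. Example

For discrete feasible sets, types (iii') and (iv') can differ. Take $\mathcal X=\{\boldsymbol e_1,\boldsymbol e_2\}$, $\mathcal U'=\{(1,0),(0,1)\}$ and $\mathcal U=\mathcal U'\cup\{(1,1)\}$. Both worst-case costs equal $1$ on $\mathcal X$, so type (iv') holds with factor $1$. At the point $(1/2,1/2)\in\operatorname{conv}(\mathcal X)$, we have $F_{\mathcal U}=1$ and $F_{\mathcal U'}=1/2$. Type (iii') therefore needs a factor of at least $2$.

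## 4. Conclusions

The guarantees for problem-driven scenario reduction and approximation follow from one estimate, applied to the pairs $(\mathcal U,\mathcal U')$ and $(\mathcal U',\mathcal U)$. Duality is only needed to go back from this estimate to a dominating scenario that is independent of the solution, and the guarantees never require that step.

Theorem 3.1.1 suggests a question for further research. Any set of directions between $\mathcal X$ and $\operatorname{conv}(\mathcal X)$ defines a valid criterion. It would be interesting to find such sets that improve on type (iii') and are easier to check than type (iv').

## A. Extension to Non-Linear Objectives

Let $f:\mathcal X\times\mathbb R^n_+\to\mathbb R_+$, and redefine $F_{\mathcal U}(\boldsymbol x)=\sup_{\boldsymbol c\in\mathcal U}f(\boldsymbol x,\boldsymbol c)$. Suppose that $\mathcal U'\subseteq\operatorname{conv}(\mathcal U)$, and that for all $\boldsymbol c\in\mathcal U$ and $\boldsymbol x\in\mathcal X$ there is some $\boldsymbol c'\in\operatorname{conv}(\mathcal U')$ with $f(\boldsymbol x,\boldsymbol c)\le\beta f(\boldsymbol x,\boldsymbol c')$.

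Estimate (2) only needs that the cost at a convex combination is at most the largest cost at the combined points. This is quasiconvexity of $f(\boldsymbol x,\cdot)$, see also [BHS26, Proposition 1]. The conclusions of Theorem 2.3.1 therefore hold for quasiconvex costs, with the same proof.

If $\mathcal U'\subseteq\mathcal U$ and $\boldsymbol c'$ can always be chosen in $\mathcal U'$, no convex combinations occur and $f$ may be arbitrary. This covers the statements of [FGK24, Appendix A] on the generalized types (iii) and (iv), and on type (i) with $f$ nondecreasing in $\boldsymbol c$.

For a finite subset $\mathcal U'$ of type (ii), Theorem 3.1.1 shows that each $\boldsymbol c\in\mathcal U$ is dominated by a point of $\operatorname{conv}(\mathcal U')$. Hence $\mathcal U'$ is sufficient whenever $f$ is nondecreasing and quasiconvex in $\boldsymbol c$.

Concavity, which is assumed for this case in [FGK24, Appendix A], cannot take the place of quasiconvexity. Let $\mathcal U'=\{(2,0),(0,2)\}$ and $\mathcal U=\mathcal U'\cup\{(1,1)\}$. Type (ii) holds because $\alpha_1+\alpha_2\le2\max\{\alpha_1,\alpha_2\}$. For the increasing and concave cost $f(\boldsymbol x,\boldsymbol c)=\sqrt{c_1}+\sqrt{c_2}$, however, we have $F_{\mathcal U}=2$ and $F_{\mathcal U'}=\sqrt2$.
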